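\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cf}{C_{\rm foc}}

\begin{document}

\title{Interference Focusing and Power Control Achieve the Two-User Capacity Region of a Simplified Optical Fiber Model to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memoryless interference network of Ghozlan and Kramer is studied, in which the intensity of each optical carrier rotates the phases of the others. For two carriers, interference focusing is known to give pre-log 1 as the power grows with the noise fixed. Here the two-carrier capacity region is determined to within an absolute constant for all powers, noise levels and real coefficients. For $K$ carriers with equal powers and non-zero rational cross coefficients, the sum capacity per carrier is found in closed form, up to a gap that depends on neither power nor noise. Up to this gap it is at least $3/5$ of the interference-free capacity, and $3/5$ is best possible. If the cross coefficients are also equal, focusing attains the sum capacity per carrier up to a vanishing term at high signal-to-noise ratios far above an explicit threshold. Finally, the pre-log region for fixed powers and vanishing noise is determined for every $K$ and all real coefficients.
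\end{abstract}

\section{Introduction}
A pre-log describes capacity along one limit. For a linear channel it does not matter whether that limit is reached by raising the power or by lowering the noise. For optical fiber it does, because the non-linearity responds to the power itself. Ghozlan and Kramer \cite{GK10} showed that two carriers coupled by cross-phase modulation (XPM) can both attain pre-log 1 at high power, and extended this to $K$ carriers with rational XPM coefficients. They left open the capacity at finite signal-to-noise ratio (SNR).

We solve the two-user problem to within an absolute constant, in the sense that \cite{ETW} solved the Gaussian interference channel to within one bit (Theorem~\ref{th:two}). The pre-log pair $(1,1)$ is one limiting case. For $K$ users we obtain three further results:
\begin{itemize}
\item the sum capacity up to a bounded gap, for equal powers and non-zero rational XPM coefficients (Theorem~\ref{th:sym});
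\item the sum capacity per user up to a vanishing term, for equal powers and equal XPM coefficients, at high SNR far above a threshold (Theorem~\ref{th:exact});
\item the low-noise pre-log region, for arbitrary real coefficients (Theorem~\ref{th:low}).
\end{itemize}

\section{Fiber Channel Models}
Without dispersion and four-wave mixing, the coupled non-linear Schr\"odinger equations for fields $A_1,\ldots,A_K$ are solved by \cite[Ch.~7]{Agrawal}
\[
A_k(z)=A_k(0)\,e^{i\gamma_k z\left(|A_k(0)|^2+2\sum_{\ell\ne k}|A_\ell(0)|^2\right)},
\]
where $z$ is the distance and the $\gamma_k$ are the non-linear parameters. The first term in the exponent is self-phase modulation (SPM) and the sum is XPM. Sampling and adding receiver noise gives the model of \cite{GK10}. All our results concern this simplified model.

The closest earlier work is the journal version \cite{GK17} of \cite{GK10}. It distinguishes the high-power limit from the low-noise limit, and achieves the two-user pre-log pairs $(1,1)$ and $(1/2,1/2)$, respectively. Its outer bounds are the interference-free capacities. Achievable rates that stop growing with power, often called the non-linear Shannon limit, appear in \cite{MS,JLT}, but these are lower bounds. Agrell and Karlsson \cite{AK} show that discrete inputs permit unbounded growth in a four-wave-mixing model. Outer bounds for a first-order perturbative model with memory are given in \cite{RLBA,Ram}. That model replaces the phase rotation by its linearization, so it lacks the periodicity on which focusing depends.

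We borrow several ideas. Focusing on more than one point is suggested, without analysis, in the conclusion of \cite{GK10}. Viewing signals as strings of binary digits follows \cite{BT}, and discrete inputs with interference treated as noise are studied in \cite{DTD}. Our converse begins with the cancellation of entropies used in \cite{EC,TT}. The new difficulty is that a user's own amplitude decides how finely its receiver resolves the interference, and this amplitude varies with the message.

\section{Interference Network Model}
At time $t=1,\ldots,n$, receiver $k$ observes
\[
Y_{k,t}=X_{k,t}\exp\Big(i\sum_{\ell=1}^K h_{k\ell}|X_{\ell,t}|^2\Big)+Z_{k,t}.
\]
The $h_{k\ell}$ are real, constant and known to all terminals. The noises are independent circularly-symmetric Gaussian with variance $N$. The messages are independent and $\frac1n\sum_t\E|X_{k,t}|^2\le P^{(k)}$. We write $\mathcal C$ for the capacity region and $C_\Sigma$ for the sum capacity.

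Each transmitter can undo its SPM without changing its amplitude. After dividing all signals by $\sqrt N$, we may therefore use
\begin{equation}\label{eq:model}
Y_k=X_ke^{i\Psi_k}+Z_k,\qquad \Psi_k=\sum_{\ell\ne k}\kappa_{k\ell}S_\ell ,
\end{equation}
with $S_\ell=|X_\ell|^2$, $\kappa_{k\ell}=h_{k\ell}N$, unit noise variance and powers $\rho_k=P^{(k)}/N$. Put $L_k=\frac12\log(1+\rho_k)$. Logarithms are to base 2, $a^+=\max\{a,0\}$, and $\langle a\rangle$ is the fractional part of $a$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\begin{definition}
The \textit{scale} of an input $X$ is the integer $U=\lfloor\log\max\{1,|X|\}\rfloor$.
\end{definition}
For $L\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:excess}
\E(U-L)^+\le\tfrac12\log\left(1+4^{-L}\,\E|X|^2\right).
\end{equation}

Our converses share a first step. Let $\tilde Y_k=X_k+\tilde Z_k$, where $\tilde Z_k$ is fresh unit-variance Gaussian noise. Fano's inequality gives $n(R_k-\epsilon_n)\le h(Y_k^n)-h(Y_k^n|X_k^n)$ with $\epsilon_n\to0$. Rotate every input symbol by an independent uniform phase. This leaves $h(Y_k^n|X_k^n)$ unchanged, cannot decrease $h(Y_k^n)$, and gives $Y_k^n$ the law of $\tilde Y_k^n$. For the rotated inputs we thus have
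\begin{equation}\label{eq:fano}
n(R_k-\epsilon_n)\le I(X_k^n;\tilde Y_k^n)-I(X_{-k}^n;Y_k^n|X_k^n),
\end{equation}
where $-k$ denotes all users but $k$. In particular, $R_k\le2L_k$.

We also need two lemmas. Part (a) of the first is the device of Ozarow and Wyner \cite{OW}.

\begin{lemma}\label{lem:ent}
(a) Suppose that, given $W$, the values of $X\in\mathbb C$ are at least $\gamma$ apart, and that $\E|X-\hat X|^2\le s^2$ for a function $\hat X$ of $W$. Then $H(X|W)\le\log(e/2+4es^2/\gamma^2)$.

(b) Suppose $U$ is integer-valued and $W$ determines a non-empty set $\mathcal A$ of at most five reals. Then $H(U|W)\le\frac14\E\dist(U,\mathcal A)+O(1)$.
\end{lemma}
\begin{proof}
(a) Let $Q$ be independent and uniform on a disc of radius $\gamma/2$ about the origin. Then $H(X|W)+\log(\pi\gamma^2/4)=h(X+Q|W)\le\log\pi e(s^2+\gamma^2/8)$.

(b) Apply Gibbs' inequality with the weights $2^{-\dist(u,\mathcal A)/4}$, whose sum over $u\in\mathbb Z$ is $O(1)$.
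\end{proof}

\begin{lemma}\label{lem:res}
Let $U$ be the scale of $X_k$, let $A=\lfloor|X_k|\rfloor$, and let $(X_k,W)$ be independent of $\tilde Z_k$. For every input law,
\begin{align}
I(X_k;\tilde Y_k|A,W)&\le\E U+O(1),\label{eq:ring}\\
H\big(\lfloor2^U\langle\Psi_k/2\pi\rangle\rfloor\,\big|\,X_k,Y_k\big)&=O(1).\label{eq:read}
\end{align}
\end{lemma}
\begin{proof}
The annulus fixed by $A$ meets $O(2^U)$ squares of the unit grid. Given the square, the mutual information is at most $\log(3/2)$. This proves \eqref{eq:ring}.

Let $\Theta$ be the integer in \eqref{eq:read}. It is zero if $U=0$. Otherwise $|X_k|\ge2^U$, the possible values of $2^U\exp(2\pi i\Theta2^{-U})$ are at least 4 apart, and $2^UY_k/X_k$ is within $2\pi+|Z_k|$ of the true one. Now apply Lemma~\ref{lem:ent}(a).
\end{proof}

\section{Two-User Interference Channel}
Conjugating $X_k$ and $Y_k$ changes the sign of $\Psi_k$ only, so we assume $\kappa_{12},\kappa_{21}\ge0$. Define
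\[
b_1=\log(2\pi/\kappa_{21}),\qquad b_2=\log(2\pi/\kappa_{12}),
\]
with the value $\infty$ for a zero coefficient. Receiver 2 sees $S_1$ modulo $2^{b_1}$.

Suppose the amplitudes are about $2^x$ and $2^y$. Receiver 1 then resolves the binary digits of $S_1$ at positions $x$ to $2x$, while the digits at positions $b_1-y$ to $b_1$ disturb receiver 2. For $x,y\ge0$, let $d_k(x,y)$ be the length of $[x,2x]\cap[b_k-y,b_k]$, that is,
\begin{equation}\label{eq:d}
d_k(x,y)=\big(\min\{x,\;y,\;b_k-x,\;2x+y-b_k\}\big)^+ .
\end{equation}
Put $D(x,y)=d_1(x,y)+d_2(y,x)$. Let $\mathcal R$ be the convex hull of all non-negative pairs that satisfy
\begin{equation}\label{eq:pent}
\begin{gathered}
R_1\le2x,\qquad R_2\le2y,\\
R_1+R_2\le2x+2y-D(x,y)
\end{gathered}
\end{equation}
for some $x\in[0,L_1]$ and $y\in[0,L_2]$.

\begin{theorem}\label{th:two}
There is an absolute constant $c$ with the following property for all $P^{(1)},P^{(2)},N>0$ and all real $h_{k\ell}$. If $(R_1,R_2)$ lies in one of the regions $\mathcal C$ and $\mathcal R$, then $((R_1-c)^+,(R_2-c)^+)$ lies in the other.
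\end{theorem}

For fixed $N$ and equal, large powers we have $D(L_1,L_2)=0$. Both users then come within $c$ bits of the interference-free capacity, which implies the pre-log pair of \cite{GK10}.

The function $d_k$ is continuous and piecewise linear. Its slope lies in $[-1,2]$ in the first argument, in $\{0,1\}$ in the second, and in $[-1,1]$ in $b_k$. Since $D\le2\min\{x,y\}$, the dominant corners of \eqref{eq:pent} are $(2x,2y-D)$ and $(2x-D,2y)$. We first achieve these corners and then prove the converse.

\subsection{Focusing on Multiple Points}
For an integer $x$ with $1\le x\le L_k$, choose a spacing $\Delta\in(2^{x-3},2^{x-2}]$ and a non-empty set $\mathcal M\subseteq\{0,\ldots,2^x-1\}$. Let $X_k$ be uniform on the constellation with $2^x$ equally spaced phases on each of the rings
\begin{equation}\label{eq:const}
S_k=\Delta\,(2^x+m),\qquad m\in\mathcal M .
\end{equation}
Then $4^x/8<S_k<4^x/2\le\rho_k$.

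\begin{lemma}\label{lem:rate}
If a discrete random variable $W$ determines $\Psi_k$ modulo $2\pi$ to within $2\pi2^{-x}$, then
\[
I(X_k;Y_k)\ge x+\log|\mathcal M|-H(W)-O(1).
\]
\end{lemma}
\begin{proof}
Adjacent radii differ by at least $\Delta/2^{x+1}>1/16$, and points on one ring are at least $\sqrt2$ apart. Rotating $Y_k$ back by the phase that $W$ indicates gives $X_k$ to within $2\pi+|Z_k|$. By Lemma~\ref{lem:ent}(a), $H(X_k|Y_k)\le H(W)+H(X_k|Y_k,W)\le H(W)+O(1)$.
\end{proof}

Independent random codebooks achieve the rates $I(X_k;Y_k)$ simultaneously. Rounding $x$ and $y$ down to integers moves the corners by $O(1)$. If one of them is then zero, that user is silent and the other has an interference-free channel. So let $x,y\ge1$ be integers.

User 1 takes $\Delta=2^{b_1-j}$, where $j$ is the integer with
\begin{equation}\label{eq:j}
b_1-x+2\le j<b_1-x+3 .
\end{equation}
Then $\Psi_2/2\pi=2^{-j}(2^x+m)$. The binary digits of $m$ at positions $\nu\ge j$ contribute whole turns. Those at positions $\nu<j-y$ together contribute less than $2^{-y}$ turns. Call the remaining digits \textit{visible}. Their number is the length of $[0,x]\cap[j-y,j]$, which is within 3 of $d_1(x,y)$. If $b_1=\infty$, any $\Delta$ will do and no digit is visible. User 2 is treated in the same way and has $d_2(y,x)+O(1)$ visible digits.

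Let user 1 use all its digits, and let user 2 set its visible digits to zero. Lemma~\ref{lem:rate} with constant $W$ gives $R_1\ge2x-O(1)$. With $W$ equal to the visible digits of user 1, it gives $R_2\ge2y-D(x,y)-O(1)$. Exchanging the users and time sharing completes the achievability part of Theorem~\ref{th:two}.

\subsection{Outer Bound}
For $\lambda\ge0$ define
\[
f_\lambda(x,y)=2(1+\lambda)x+2y-D(x,y),
\]
and let $f_\lambda^*$ be its maximum on $[0,L_1]\times[0,L_2]$. This is the maximum of $(1+\lambda)R_1+R_2$ on $\mathcal R$. The main step is to prove, for achievable rates, that
\begin{equation}\label{eq:goal}
(1+\lambda)R_1+R_2\le f^*_\lambda+O(1),\qquad 0\le\lambda\le\tfrac12 .
\end{equation}

\subsubsection{Single-Letter Bound}
Let $W_k=(X_k,Y_k)$. Let $W_1'=(X_1',Y_1')$ be produced by an independent copy $X_1'$ of the input of user 1, the same $X_2$, and fresh noise. Define
\begin{align*}
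F_\lambda={}&\lambda I(X_1;\tilde Y_1)+I(X_1;\tilde Y_1|W_2)\\
&+(1-\lambda)I(X_2;\tilde Y_2|W_1)+\lambda I(X_2;\tilde Y_2|W_1,W_1'),
\end{align*}
and let $F_{\lambda,t}$ be its value for the rotated inputs at time $t$.

\begin{lemma}\label{lem:single}
For $0\le\lambda\le1/2$ we have
\[
(1+\lambda)R_1+R_2\le\frac1n\sum_{t=1}^nF_{\lambda,t}+3\epsilon_n .
\]
\end{lemma}
\begin{proof}
Put $G_k=I(X_k^n;\tilde Y_k^n)$, $J_1=I(X_1^n;W_2^n)$ and $J_2=I(X_2^n;W_1^n)$. By \eqref{eq:fano}, $n((1+\lambda)R_1+R_2-3\epsilon_n)$ is at most
\[
\lambda G_1+(G_1-J_1)+(1-\lambda)(G_2-J_2)+\lambda(G_2-2J_2).
\]
Copy the whole codeword of user 1. Given $X_2^n$, the blocks $W_1^n$ and $W_1'^n$ are independent and identically distributed, so $I(X_2^n;W_1^n,W_1'^n)\le2J_2$. Finally, if $(X_k^n,W^n)$ is independent of $\tilde Z_k^n$, then
\begin{align*}
G_k-I(X_k^n;W^n)&\le h(\tilde Y_k^n|W^n)-h(\tilde Z_k^n)\\
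&\le\textstyle\sum_tI(X_{k,t};\tilde Y_{k,t}|W_t).
\end{align*}
Apply this to each of the four terms.
\end{proof}

Let $U,U',V$ be the scales of $X_1,X_1',X_2$. For $u,v\ge0$ define the \textit{deficit}
\[
\delta(u,v)=f_\lambda^*-f_\lambda(u,v)+5(u-L_1)^++5(v-L_2)^+ .
\]
The slopes of $f_\lambda$ are at most 4. Hence $\delta$ increases with slope at least 1 in $u$ beyond $L_1$ and in $v$ beyond $L_2$, and
\begin{equation}\label{eq:def}
\delta(u,v)\ge(u-L_1)^++(v-L_2)^+\ge0 .
\end{equation}

\begin{lemma}\label{lem:main}
For independent inputs of finite power and $0\le\lambda\le1/2$, we have
\[
F_\lambda\le f_\lambda^*-\tfrac38\,\E\delta(U,V)+5\xi+O(1),
\]
where $\xi=\E(U-L_1)^++\E(V-L_2)^+$.
\end{lemma}

We prove Lemma~\ref{lem:main} in the next two steps. Revealing the scales outright would lose a term of order $\log\log\rho_k$. Instead we pay for their entropy with the deficit and with the second copy $W_1'$.

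\subsubsection{Amplitude Contribution}
Let $A=\lfloor|X_1|\rfloor$ and $\Theta(v)=\lfloor2^v\langle2^{-b_1}S_1\rangle\rfloor$. Fix $U=u\ge1$ and the value of $\Theta(v)$. If $b_1$ is finite, $S_1$ lies in one of $O(1+2^{2u-b_1})$ intervals of length $2^{b_1-v}$, and each interval allows $O(1+2^{b_1-v-u})$ values of $A$. Also, $A$ takes at most $2^{u+1}$ values. Up to $O(1)$, the logarithm of the number of values is therefore at most
\[
\min\{u,\,(2u-b_1)^++(b_1-v-u)^+\}=u-d_1(u,v).
\]
The bound $u-d_1(u,v)+O(1)$ is immediate if $u=0$ or $b_1=\infty$.

Now suppose $W$ determines an integer $V^*\ge0$ and $H(\Theta(V^*)|W)=O(1)$. Then
\[
H(A|W)\le H(U|W)+\E[U-d_1(U,V^*)]+O(1),
\]
and \eqref{eq:ring} gives
\begin{equation}\label{eq:amp}
\begin{aligned}
I(X_1;\tilde Y_1|W)\le{}&\E[2U-d_1(U,V^*)]\\
&+H(U|W)+O(1).
\end{aligned}
\end{equation}
We use \eqref{eq:amp} with constant $W$ and $V^*=0$, and with $W=W_2$ and $V^*=V$. With the users exchanged, we use it with $W_1$ and $U$, and with $(W_1,W_1')$ and $\max\{U,U'\}$. The hypothesis follows from \eqref{eq:read} in the last three cases. Since $H(V|W_1,W_1')\le H(V|W_1)$, we obtain
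\begin{equation}\label{eq:F}
\begin{aligned}
F_\lambda\le{}&\E f_\lambda(U,V)+H(U|W_2)+H(V|W_1)\\
&+\lambda\big(H(U)-\Gamma\big)+O(1),
\end{aligned}
\end{equation}
where
\begin{align*}
\Gamma&=\E\big[d_2(V,\max\{U,U'\})-d_2(V,U)\big]\\
&=\tfrac12\,\E\,|d_2(V,U)-d_2(V,U')| .
\end{align*}
The last step holds because $d_2(v,\cdot)$ is non-decreasing, and $U,U'$ are exchangeable given $V$.

\subsubsection{Scale Contribution}
Write $\delta=\delta(U,V)$. To bound $H(U|W_2)$, let $\hat U=\frac12(b_1-V+\log\Theta(V))$ and
\[
\mathcal A=\{0,\;L_1,\;b_1/2,\;(b_1-V)/2,\;\hat U\},
\]
where infinite or undefined entries are dropped. We claim that $\dist(U,\mathcal A)\le\delta+1$. This is clear if $U=0$ or $|2U-b_1|\le2$, and it follows from \eqref{eq:def} if $U\ge L_1$. Three cases remain.
\begin{itemize}
\item If $2U<b_1-V$, then $d_1(\cdot,V)$ vanishes between $U$ and $\min\{L_1,(b_1-V)/2\}$. On this interval $f_\lambda(\cdot,V)$ has slope at least 1, so its length is at most $\delta$.
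\item If $2U>b_1$, then $d_1(\cdot,V)$ is non-increasing on $[U,L_1]$. The slope is again at least 1, so $L_1-U\le\delta$.
\item If $b_1-V\le2U\le b_1-2$, then $2^{-V}\le2^{-b_1}S_1<1$. Hence $1\le\Theta(V)\le2^{V-b_1}S_1<2\Theta(V)$, and $|U-\hat U|\le1$.
\end{itemize}
The set $\mathcal A$ is determined by $V$ and $\Theta(V)$. By \eqref{eq:read} and Lemma~\ref{lem:ent}(b), and by the same argument for user 2,
\begin{equation}\label{eq:s1}
\max\{H(U|W_2),\,H(V|W_1)\}\le\tfrac14\E\delta+O(1).
\end{equation}

To bound $H(U)=H(U|V,U')$, take
\[
\mathcal A'=\{L_1,\;b_2-2V,\;b_2-V,\;U'\}.
\]
The function $d_2(V,\cdot)$ has slope 1 on $[b_2-2V,b_2-V]$ and slope 0 elsewhere. There are again three cases.
\begin{itemize}
\item If $U$ lies in this interval, then $\dist(U,\mathcal A')\le|d_2(V,U)-d_2(V,U')|$.
\item If $U\ge L_1$, then $\dist(U,\mathcal A')\le\delta$ by \eqref{eq:def}.
\item Otherwise $f_\lambda(\cdot,V)$ has slope at least $2\lambda$ from $U$ up to the first point of $\mathcal A'$ that is not below $U$. Hence $2\lambda\dist(U,\mathcal A')\le\delta$.
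\end{itemize}
As $\lambda\le1/2$, in every case
\[
\lambda\dist(U,\mathcal A')\le\tfrac12\delta+\lambda|d_2(V,U)-d_2(V,U')| .
\]
Lemma~\ref{lem:ent}(b) now gives
\begin{equation}\label{eq:s2}
\lambda H(U)\le\tfrac18\E\delta+\tfrac12\lambda\Gamma+O(1).
\end{equation}
Insert \eqref{eq:s1}, \eqref{eq:s2} and $\E f_\lambda(U,V)=f_\lambda^*-\E\delta+5\xi$ into \eqref{eq:F}. Since $\Gamma\ge0$, this proves Lemma~\ref{lem:main}.

\subsubsection{The Region}
By \eqref{eq:excess} and concavity, the time average of $\xi$ is at most 1. Lemmas~\ref{lem:single} and~\ref{lem:main} thus give \eqref{eq:goal}.

For $\lambda\ge1/2$, the function $f_\lambda$ is non-decreasing in $x$, so $f_\lambda^*=f_{1/2}^*+(2\lambda-1)L_1$. Together with $R_1\le2L_1$, this extends \eqref{eq:goal} to all $\lambda\ge0$ with the same constant, say $c$. The same holds with the users exchanged.

If $R_1,R_2\ge c$, then $(R_1-c,R_2-c)$ satisfies every supporting inequality of $\mathcal R$ with non-negative weights, so it lies in $\mathcal R$. If $R_2<c$, then $((R_1-c)^+,0)$ satisfies \eqref{eq:pent} with $(x,y)=(L_1,0)$. The case $R_1<c$ is similar. This completes the proof of Theorem~\ref{th:two}.

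\section{$K$-User Interference Network}
\subsection{Equal Powers}
Suppose $K\ge2$ and $P^{(k)}=P$ for all $k$, and suppose that
\[
h_{k\ell}=h_0g_{k\ell},\qquad 1\le|g_{k\ell}|\le B,\qquad k\ne\ell,
\]
with $h_0>0$. Any XPM matrix whose off-diagonal entries are non-zero rationals has this form with integer $g_{k\ell}$. Put $\rho=P/N$ and $\kappa=h_0N$.

\begin{theorem}\label{th:sym}
If the $g_{k\ell}$ are integers, or if $1+\rho\le\kappa^{-10/9}$, then
\begin{align*}
\frac{C_\Sigma}{K}={}&\log\min\Big\{1+\rho,\ \max\big\{\kappa^{-2/3},\,\kappa(1+\rho)^{3/2}\big\}\Big\}\\
&+O(\log(KB)).
\end{align*}
\end{theorem}
\begin{proof}
Let $L=\frac12\log(1+\rho)$ and $b=\log(2\pi/\kappa)$. Up to $O(1)$, the main term is
\[
\sigma=\min\{2L,\ \max\{2b/3,\ 3L-b\}\}.
\]

For the converse, fix two users. In their two-user channel, each receiver can draw codewords for the other $K-2$ users and apply the resulting rotation itself. The two rates therefore obey \eqref{eq:goal}, with $b_1$ and $b_2$ within $\log B$ of $b$. We show in the Appendix that $f_0^*=2\sigma$ when $L_1=L_2=L$ and $b_1=b_2=b$. The sum of the two rates is thus at most $2\sigma+2\log B+O(1)$. Now average over all pairs.

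For achievability we use two schemes, and in each the users stay silent if $x\le0$. In the first, all users take \eqref{eq:const} with all rings and
\[
x=\lfloor\min\{L,\,(b-\log(KB))/3\}\rfloor .
\]
Then $|\Psi_k|\le KB\kappa4^x\le2\pi2^{-x}$, and Lemma~\ref{lem:rate} gives each user $\min\{2L,2b/3\}-O(\log(KB))$. This suffices if $1+\rho\le\kappa^{-10/9}$.

In the second scheme $x=\lfloor L\rfloor$ and $\Delta=2^{b-j}$, with $j$ as in \eqref{eq:j} for $b_1=b$. The set $\mathcal M$ consists of the multiples of $2^{j^+}$ in $\{0,\ldots,2^x-1\}$. For integer $g_{k\ell}$, every $\Psi_k$ is constant modulo $2\pi$. Each user gets at least
\begin{equation}\label{eq:foc}
2x-j^+-O(1)=\min\{2L,\,3L-b\}-O(1).
\end{equation}
The better of the two schemes attains $\sigma-O(\log(KB))$.
\end{proof}

\begin{example}
For integer $g_{k\ell}$ and $\kappa<1$, capacity passes through four regimes as the power grows:
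\[
\begin{array}{c|c}
\text{range of }1+\rho & C_\Sigma/K\text{, up to the gap}\\ \hline
{[1,\ \kappa^{-2/3}]} & \log(1+\rho)\\
{[\kappa^{-2/3},\ \kappa^{-10/9}]} & \frac23\log(1/\kappa)\\
{[\kappa^{-10/9},\ \kappa^{-2}]} & \frac32\log(1+\rho)+\log\kappa\\
{[\kappa^{-2},\ \infty)} & \log(1+\rho)
\end{array}
\]
The second row is a plateau of capacity itself, and the third is a recovery with slope $3/2$. A weighted geometric mean gives
\[
\max\{\kappa^{-2/3},\kappa(1+\rho)^{3/2}\}\ge(1+\rho)^{3/5},
\]
with equality at $1+\rho=\kappa^{-10/9}$. Thus the pre-log per user is at least $3/5$ along every path on which $\rho\to\infty$, and one path attains $3/5$.
\end{example}

\subsection{Optimality of Focusing}
Beyond the plateau the gap can be removed when the XPM coefficients are equal. Let $p=2\pi/\kappa$ and define the \textit{focusing rate}
\[
\Cf(\rho)=\sup I(X;X+Z|T).
\]
The supremum is over pairs $(X,T)$, independent of $Z$, such that $\E|X|^2\le\rho$ and $|X|^2$ modulo $p$ is a function of $T$. The function $\Cf$ is concave. By Carath\'eodory's theorem $T$ needs only finitely many values. If all $g_{k\ell}=1$, every user can achieve $\Cf(\rho)$ with $T$ as a common time-sharing variable, because the XPM is then a known constant in each slot.

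\begin{theorem}\label{th:exact}
Suppose the powers are equal and $g_{k\ell}=1$ for all $k\ne\ell$. If $\rho\to\infty$ and $\kappa^{10/9}\rho\to\infty$, then
\[
C_\Sigma/K=\Cf(\rho)+o(1)
\]
uniformly in $K\ge2$. Moreover, in this limit,
\[
\Cf(\rho)=\begin{cases}
\log\big(\frac e2\,\kappa\,(2\rho/3)^{3/2}\big)+o(1)&\text{if }\kappa^2\rho\to0,\\[2pt]
\log\rho+o(1)&\text{if }\kappa^2\rho\to\infty .
\end{cases}
\]
\end{theorem}
The proof is in the Appendix. In the first case focusing is asymptotically optimal even though its loss against the interference-free capacity grows without bound.

\subsection{Low Noise}
We return to arbitrary powers and real coefficients. For $\underline a\in[0,1]^K$, let $a_k^*$ be the largest $a_\ell$ with $\ell\ne k$ and $h_{k\ell}\ne0$, or zero if there is no such $\ell$. Define
\[
\phi_k(\underline a)=a_k-(a_k/2+a_k^*-1)^+ .
\]

\begin{theorem}\label{th:low}
Fix $K$, positive powers and real $h_{k\ell}$. As $N\to0$, the region $\mathcal C/\log(1/N)$ converges in Hausdorff distance to the convex hull of the vectors $\underline r$ that satisfy
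\[
0\le r_k\le\phi_k(\underline a),\qquad k=1,\ldots,K,
\]
for some $\underline a\in[0,1]^K$.
\end{theorem}
The proof is in the Appendix. Power control and time sharing achieve the whole region.

\begin{example}
The choice $a_k=2/3$ gives pre-log $2/3$ to every user of every network. For two users with $h_{12}h_{21}\ne0$, the region is
\[
0\le r_1,r_2\le1,\quad 5r_1+4r_2\le6,\quad 4r_1+5r_2\le6 .
\]
Indeed, $5\phi_1+4\phi_2\le3a_1+2(a_1/2+1-a_2)+4(a_2/2+1-a_1)=6$. The corners $(1,1/4)$ and $(2/3,2/3)$ come from $\underline a=(1,1/2)$ and $\underline a=(2/3,2/3)$. The pair $(1/2,1/2)$ of \cite{GK17} is an interior point.
\end{example}

\section{Conclusion}
We determined the two-user capacity region of the memoryless XPM model to within an absolute constant, which we did not evaluate. The optimal strategies, up to this constant, combine power control with focusing on one or several points. For more users we found the low-noise pre-log region and, under the stated symmetry and rationality conditions, the approximate sum capacity. We did not determine the full $K$-user region at finite SNR or the exact height of the plateau. Theorem~\ref{th:sym} does not cover irrational coefficient ratios beyond the plateau.

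\appendix
\section*{Maximizing the Symmetric Sum Rate}
Let $L_1=L_2=L$ and $b_1=b_2=b$, and write $d=d_1=d_2$. We show that $f_0^*=2\sigma$.

If $b\le L$ or $b\ge3L$, then $D(L,L)=0$ and $f_0^*=4L=2\sigma$. Otherwise $2\sigma=\max\{\alpha,\beta\}$, where $\alpha=4b/3$ and $\beta=6L-2b$. The points $x=y=b/3$ and $x=y=L$ show that $f_0^*\ge2\sigma$.

For the upper bound assume $y\le x\le L$. If $2y\ge b$, then \eqref{eq:d} gives $d(x,y)\ge b-x$ and $d(y,x)\ge b-y$, so $f_0\le\beta$.

If $2y<b$, then $d(x,y)$ is at least one of the three row labels below, and $d(y,x)$ is at least one of the two column labels. Each entry is the resulting upper bound on $f_0(x,y)$:
\[
\begin{array}{c|cc}
 & y & 2y+x-b\\ \hline
b-x & 3x+y-b & 2x\\
y & 2x & (3x+b)/2\\
2x+y-b & b & 4b/3
\end{array}
\]
Since $d\ge0$, a label may be multiplied by any factor in $[0,1]$. For the entry $(3x+b)/2$ we halved the column label, and for $4b/3$ we multiplied both labels by $2/3$. Hence, for any $b$ and whenever $2\min\{x,y\}<b$,
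\begin{equation}\label{eq:small}
f_0(x,y)\le\max\Big\{3L-\frac b2,\ 2L,\ \frac{3L+b}2,\ \frac{4b}3\Big\}.
\end{equation}
The four terms are at most $(\alpha+\beta)/2$, $(3\alpha+2\beta)/5$, $(3\alpha+\beta)/4$ and $\alpha$, respectively. Thus $f_0^*\le2\sigma$.

\section*{Proof of Theorem~\ref{th:exact}}
We use a continuity property of entropy, of the kind applied to interference channels in \cite{PW}.

\begin{lemma}\label{lem:cont}
Let $(X,X')$ have finite power and be independent of $Z$. If $\E|X-X'|^2\le\epsilon^2$, then
\[
|h(X'+Z)-h(X+Z)|\le(2\epsilon+\epsilon^2)\log e .
\]
\end{lemma}
\begin{proof}
Let $g$ be the density of $X+Z$. The function $\ln g(y)+|y|^2$ is convex on $\mathbb R^2$, so
\[
\ln g(y')\ge\ln g(y)+\nabla\ln g(y)\cdot(y'-y)-|y'-y|^2 .
\]
Also $\nabla\ln g(y)=-2\,\E[Z|X+Z=y]$, which has second moment at most 4. Put $y=X+Z$ and $y'=X'+Z$. Now use $h(X'+Z)\le-\E\log g(X'+Z)$ and the Cauchy--Schwarz inequality, and then exchange $X$ and $X'$.
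\end{proof}

By Jensen's inequality, the lemma also holds for entropies conditioned on a variable $T$ with $(X,X',T)$ independent of $Z$.

\textit{Converse.} By the pairing argument of Theorem~\ref{th:sym}, it suffices to show that the two-user sum capacity $C$ is at most $2\Cf(\rho)+o(1)$. We take $\lambda=0$ throughout. The hypotheses say that $L$ and $\tau=9L/5-b$ tend to infinity. Put $\omega=\min\{L,\tau\}/10$ and $b'=b+\omega\le9L/5$. Then
\[
f_0^*=\min\{4L,\,6L-2b\}\ge12L/5+3\omega .
\]

Let $G$ be the event that $S_1\ge2^{b'}$ and $S_2\ge2^{b'}$. We claim that $\delta(U,V)\ge\omega$ outside $G$. With $x=\min\{U,L\}$ and $y=\min\{V,L\}$, we have $\delta(U,V)\ge f_0^*-f_0(x,y)$. If $\min\{x,y\}=0$, then $f_0(x,y)\le2L$ and the claim holds. Otherwise $0<2\min\{x,y\}<b'$. Replacing $b$ by $b'$ changes $f_0$ by at most $2\omega$, so \eqref{eq:small} gives
\[
f_0(x,y)\le2\omega+\max\{3L-b'/2,\ 12L/5\}.
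\]
The claim follows, because
\[
f_0^*-(3L-b'/2)\ge\min\{L,\,3L-3b/2\}\ge3L/10\ge3\omega .
\]

Take a long code with sum rate $C-o(1)$, and let $T$ be a uniformly chosen time. Lemma~\ref{lem:single} gives
\begin{equation}\label{eq:C}
C\le I(X_1;\tilde Y_1|W_2,T)+I(X_2;\tilde Y_2|W_1,T)+o(1).
\end{equation}
Since $C=f_0^*+O(1)$, Lemma~\ref{lem:main} forces $\E\delta(U,V)=O(1)$. Hence $q=\Pr(G^c)=O(1/\omega)\to0$.

Condition both terms of \eqref{eq:C} on the two indicators of $S_1\ge2^{b'}$ and $S_2\ge2^{b'}$. Their joint entropy is $o(1)$, so this costs $o(1)$. The inputs remain independent given $T$ and the indicators. By Lemma~\ref{lem:main} and \eqref{eq:excess}, the outcomes outside $G$ contribute at most
\[
q\big(f_0^*+O(1)+5\log(1+1/q)\big)=qC+o(1).
\]

On $G$, put $\theta=\arg(Y_2/X_2)/2\pi$ and let $\hat S$ be the point of $p(\theta+\mathbb Z)$ nearest to $S_1$. From $|\arg(1+w)|\le\pi|w|$ we get
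\[
|\hat S-S_1|\le\tfrac p2\min\{1,\,|Z_2|/|X_2|\}.
\]
As $S_1,S_2\ge2^\omega p$, we have $\hat S>0$, and $\hat X=X_1(\hat S/S_1)^{1/2}$ satisfies
\begin{gather*}
|\hat X-X_1|\le2^{-\omega}|Z_2|,\\
\E\big[|\hat X|^2\,\big|\,G\big]\le\rho':=(1+2^{-\omega})\rho/(1-q).
\end{gather*}
Moreover, $\theta$ is a function of $W_2$ and determines $|\hat X|^2$ modulo $p$. Lemma~\ref{lem:cont} therefore gives
\begin{align*}
I(X_1;\tilde Y_1|W_2,T,G)&\le h(\hat X+\tilde Z_1|\theta,G)-h(\tilde Z_1)+o(1)\\
&\le\Cf(\rho')+o(1).
\end{align*}
The same holds for user 2. Inserting these bounds into \eqref{eq:C} and dividing by $1-q$, we find $C\le2\Cf(\rho')+o(1)$.

Finally, concavity gives
\[
\Cf(\rho')-\Cf(\rho)\le2(\rho'/\rho-1)\big(\Cf(\rho)-\Cf(\rho/2)\big).
\]
The last factor is $O(1)$, because $\Cf(\rho)\le C/2=\sigma+O(1)$ and, by \eqref{eq:foc}, $\Cf(\rho/2)\ge\sigma-O(1)$. Since $\rho'/\rho\to1$, the converse follows.

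\textit{The case $\kappa^2\rho\to0$.} Here $p$, $\rho/p$ and $p^2/\rho$ all tend to infinity. Let $J(s)$ be the mutual information of a uniform ring of power $s$ in unit Gaussian noise. It is non-decreasing, and $J(s)=\frac12\log(4\pi s/e)+o(1)$ as $s\to\infty$ \cite{Wyner}.

In the definition of $\Cf$ we may take the phase to be uniform. With $m=\lfloor|X|^2/p\rfloor$, the rate is then at most
\[
H(m)+\tfrac12\E\log(m+1)+\tfrac12\log(4\pi p/e)+o(1).
\]
Apply Gibbs' inequality with the weights $\sqrt{m+1}\,e^{-\beta m}$, where now $\beta=3p/(2\rho)\to0$. Their sum is asymptotic to $\frac12\sqrt\pi\,\beta^{-3/2}$, and $\beta\,\E m\le3/2$. The rate is thus at most $\log(\pi e(2\rho/3)^{3/2}/p)+o(1)$, which is the stated value.

To attain it, take $|X|^2=pm$ with probabilities proportional to $\sqrt m\,e^{-\beta'm}$, $m\ge1$, where $\beta'\sim\beta$ is chosen to make $\E m=\rho/p$. With $Y=X+Z$, the rate is $H(m)+\E J(pm)-H(m|Y)$. The first two terms give the stated value, since Gibbs' inequality is now an equality. Rounding $|Y|^2/p$ estimates $m$ with an integer error of second moment at most $4(2\rho+2)/p^2\to0$. Hence $H(m|Y)\to0$.

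\textit{The case $\kappa^2\rho\to\infty$.} Put $\epsilon=p/\sqrt\rho\to0$. Let $X$ have uniform phase, and let $|X|^2-\epsilon\rho$ be exponential with mean $(1-\epsilon)\rho$. Then $h(X+Z)\ge h(X)=\log(\pi e(1-\epsilon)\rho)$. Rounding $|X|^2$ down to a multiple of $p$ moves $X$ by at most $\sqrt\epsilon$. Lemma~\ref{lem:cont} gives $\Cf(\rho)\ge\log\rho-o(1)$, and clearly $\Cf(\rho)\le\log(1+\rho)$.

\section*{Proof of Theorem~\ref{th:low}}
Constants here may depend on $K$, the powers and the $h_{k\ell}$. Put $\Lambda=\log(1/N)$, so that $L_k=\Lambda/2+O(1)$.

\textit{Achievability.} User $k$ takes \eqref{eq:const} with all rings and $x_k=\lfloor\min\{L_k,a_k\Lambda/2\}\rfloor$, and is silent if $x_k=0$. Then $|\Psi_k|=O(2^{(a_k^*-1)\Lambda})$. Quantizing $\Psi_k$ with step $2^{-x_k}$ gives a variable $W$ with $H(W)\le(a_k/2+a_k^*-1)^+\Lambda+O(1)$. Lemma~\ref{lem:rate} yields the rates $\phi_k(\underline a)\Lambda-O(1)$, and time sharing gives the convex hull.

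\textit{Converse.} By \eqref{eq:excess}, the scales have average mean $O(\Lambda)$, so the array of all $Kn$ scales has entropy $O(n\log\Lambda)$. We may condition both terms of \eqref{eq:fano} on this array at a cost of $O(n\log\Lambda)$. The users remain independent. Fix a value $(u_{k,t})$ of the array; all entropies below are conditioned on it. Define $A_{k,t}=\lfloor|X_{k,t}|\rfloor$ and
\begin{align*}
\eta_{k,t}&=H(A_{k,t}|A_k^{t-1})\le u_{k,t}+1,\\
\zeta_t&=1+\textstyle\sum_\ell(u_{\ell,t}-\Lambda/2)^+,\\
a_{k,t}&=\min\{1,\,(\eta_{k,t}+u_{k,t})/\Lambda\}.
\end{align*}
From \eqref{eq:ring} and the chain rule,
\begin{equation}\label{eq:l1}
I(X_k^n;\tilde Y_k^n)\le\textstyle\sum_t\big(a_{k,t}\Lambda+O(\zeta_t)\big).
\end{equation}

For the interference term, let
\[
Q_{k,t}=\Big\lfloor2^{u_{k,t}}\sum_{\ell\ne k}\kappa_{k\ell}A_{\ell,t}^2\Big\rfloor .
\]
The integer $\lfloor\Psi_{k,t}/2\pi\rfloor$ takes $O(4^{\zeta_t})$ values. Together with the integer in \eqref{eq:read}, it determines $2^{u_{k,t}}\Psi_{k,t}$ to within $2\pi$. Since $0\le S_{\ell,t}-A_{\ell,t}^2\le2^{u_{\ell,t}+2}$, this number is within $O(2^{\zeta_t})$ of $Q_{k,t}$. Hence $H(Q_{k,t}|X_{k,t},Y_{k,t})=O(\zeta_t)$. The block $Q_k^n$ is a function of $A_{-k}^n$ and is independent of $X_k^n$, so
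\begin{equation}\label{eq:l2}
I(X_{-k}^n;Y_k^n|X_k^n)\ge\textstyle\sum_t\big(H(Q_{k,t}|A_{-k}^{t-1})-O(\zeta_t)\big).
\end{equation}

Let $\ell\ne k$ satisfy $h_{k\ell}\ne0$. Given $Q_{k,t}$ and the $A_{j,t}$ with $j\ne k,\ell$, the square $A_{\ell,t}^2$ lies in an interval of length $O(2^{\Lambda-u_{k,t}})$. This leaves $O(1+2^{\Lambda-u_{k,t}-u_{\ell,t}})$ values for $A_{\ell,t}$. Because the users are independent,
\begin{align*}
H(Q_{k,t}|A_{-k}^{t-1})&\ge\eta_{\ell,t}-(\Lambda-u_{k,t}-u_{\ell,t})^+-O(1)\\
&\ge(a_{\ell,t}+a_{k,t}/2-1)\Lambda-O(\zeta_t),
\end{align*}
where we used $2u_{k,t}+1\ge a_{k,t}\Lambda$. This holds for each such $\ell$, and the entropy is also non-negative.

The right side of \eqref{eq:l1} minus that of \eqref{eq:l2} is therefore at most $\sum_t(\phi_k(\underline a_t)\Lambda+O(\zeta_t))$. Average over the array. By \eqref{eq:excess}, the time average of $\E\zeta_t$ is $O(1)$, so
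\[
R_k-\epsilon_n\le\frac\Lambda n\sum_{t=1}^n\E\phi_k(\underline a_t)+O(\log\Lambda).
\]
The random vectors $\underline a_t$ are the same for every $k$. Thus $(R_1,\ldots,R_K)/\Lambda$ is within $O((\log\Lambda)/\Lambda)$ of the stated convex hull.

\end{document}
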